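# THE COST OF GENERATING RANDOM VARIABLES WITH A UNIMODAL CHARACTERISTIC FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $\phi$ be an integrable characteristic function that is real and nonincreasing on $[0,\infty)$. We give an algorithm which, in exact real arithmetic, generates a random variable $X$ with characteristic function $\phi$ from values of $\phi$ and the number $\int\phi$. Its expected time is at most a universal constant times a scale-free quantity $K$, formed from the quantiles of $|X|$ and the inverse of $\phi$. Under a regularity condition, met by all normal scale mixtures with a bounded doubling density, $K$ is also a lower bound, up to constants, for every algorithm that is exact on the whole class. This remains true when derivatives and finitely many indefinite integrals of $\phi$ are available. For the symmetric stable law of index $\alpha$, the least expected cost of such an algorithm is infinite when $\alpha\le1$, and of order $(\alpha-1)^{-2}$ as $\alpha\downarrow1$.

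## 1. INTRODUCTION

Suppose that a random variable $X$ has to be generated exactly, and that its density $f$ is available only through the characteristic function $\phi$. Devroye [1] applied the *rejection* method with the bound $f(x)\le\min(c,k/x^2)$, where $c$ and $k$ are obtained by integrating $|\phi|$ and $|\phi''|$. His algorithm evaluates $A=4\sqrt{kc}$ inversion integrals on average. For *unimodal* $\phi$, he showed that some of them can be avoided by a *squeeze* built from the indefinite integrals of $\phi$ and $t^2\phi$. We ask how far this idea can be taken.

The integral can be dispensed with under other assumptions. For *convex* $\phi$ there is a mixture representation [2], and there is a method that needs only values of $\phi$ and constants controlling it near $0$ and $\infty$ [3]. Given bounds on the moments of $X$ and on the support or tails of $\phi$, quadrature rules can be combined with the *series* method [4, Section XIV.3]. The extensions of [1] by Barabesi and Pratelli [5, 6] still evaluate the density or probability function. We know of no earlier integral-free method for the full unimodal class, and of no lower bound for it.

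Let $\mathcal U$ be the class of integrable characteristic functions that are real and nonincreasing on $[0,\infty)$. Put $p(x)=\mathbf P(|X|>x)$ and, for $0<u<1$,
$$\xi(u)=\sup\{x:p(x)>u\},\qquad \tau(u)=\sup\{t:\phi(t)>u\},$$
with $\tau(u)=0$ for $u\ge1$. The quantity that governs the problem is the uncertainty product
$$K=\int_0^1\!\!\int_0^1\xi(u)\,\tau(uv)\,du\,dv. \tag{1}$$
In Section 2 we remove the inversion integral for every $\phi\in\mathcal U$, at expected cost $O(K)$. No smoothness is assumed, and $k$ is not needed. In Section 3 we show that, for regular heavy-tailed laws, no method valid on $\mathcal U$ does better, even with squeezes of the kind used in [1]. In particular, the integral cannot always be removed at finite expected cost.

Several of our tools are borrowed. Reading the trapezoidal rule as a wrapped density is classical [7], and step 1 of our algorithm is the series method for Fourier coefficients [8]. Doubling the period while exploiting nonnegativity appears in the sparse Fourier transform of Plonka and Wannenwetsch [9], and filters with random dilations are standard in that field [10]. The lower bound uses the familiar device of two inputs that a finite computation cannot distinguish [11].

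## 2. MAIN RESULTS

We assume that real arithmetic, elementary functions, rounding, uniform variates and evaluations of $\phi$ are exact and take unit time. In this section $C$ denotes universal constants.

For $\phi\in\mathcal U$, the density $f$ is even and continuous, and
$$f\le f(0)=c=\frac1\pi\int_0^\infty\phi(t)\,dt.$$
As in [1], $c$ is given. Since $K$ is scale-free, we replace $X$ by $cX$ and take $c=1$ throughout this section. Then $\int_0^1\tau=\pi$ and $p(x)\ge1-2x$, so
$$K\ge\pi\,\mathbf E|X|\ge\pi/4,\qquad p(1/4)\ge1/2. \tag{2}$$

Let $X\bmod L$ take its values in $[-L/2,L/2)$. Its density, extended periodically, is
$$f_L(x)=\frac1L\sum_{l\in\mathbb Z}\phi\Big(\frac{2\pi l}L\Big)\cos\frac{2\pi lx}L .$$
By the monotonicity of $\phi$, we have $0\le f_L\le1+1/L$, and these Riemann sums tend to $f(x)$ as $L\to\infty$. Also,
$$f_L(x)=f_{2L}(x)+f_{2L}(x+L). \tag{3}$$
Thus $f_{2^jL}(x)$ decreases to $f(x)$, and
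$$f_L(x)-f(x)=\sum_{j\ge0}f_{P_j}(x+P_j/2),\qquad P_j=2^{j+1}L. \tag{4}$$

When $a_l\downarrow0$, summation by parts gives
$$\Big|\sum_{l\ge l_0}a_l\cos l\theta\Big|\le\frac{a_{l_0}}{|\sin(\theta/2)|}. \tag{5}$$
Let $S_{L,T}$ be the part of the series for $f_L$ with $2\pi|l|/L\le T$. By (5),
$$|f_L(x)-S_{L,T}(x)|\le\phi(T)/|x|,\qquad 0<|x|\le L/2. \tag{6}$$

This partial sum costs $O(1+LT)$ operations. We will bound all of (4) at the same cost. For this we use the kernel
$$W_m(\theta)=\Big(\frac{\sin(m\theta/2)}{m\sin(\theta/2)}\Big)^4=\sum_{|\nu|\le2m-2}w_\nu e^{i\nu\theta}.$$
Here $(w_\nu)$ is the law of $U_1+U_2-U_3-U_4$, where the $U_i$ are independent and uniform on $\{1,\dots,m\}$. Hence $w_0\le1/m$, and all the weights can be computed by running sums in time $O(m)$. The same time suffices for
$$Q_{P,m}(x)=\mathbf E\,W_m\Big(\frac{2\pi(X-x)}P-\pi\Big)=\sum_\nu(-1)^\nu w_\nu\,\phi\Big(\frac{2\pi\nu}P\Big)\cos\frac{2\pi\nu x}P .$$

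**Inequality 1.** *If $|x|\le P/4$, then $f_P(x+P/2)\le4/P$. Moreover, for all $T>0$ and $m\ge1$,*
$$f_P(x+P/2)\le\Big(\frac T\pi+\frac{4m}P\Big)Q_{P,m}(x)+\frac{3\phi(T)}P .$$

*Proof.* Put $a_l=\phi(2\pi l/P)$ and $\theta=\pi+2\pi x/P$. Then $Pf_P(x+P/2)=\sum_l a_l\cos l\theta$ and $\sin(\theta/2)\ge1/\sqrt2$. The first claim follows from (5).

Let $D=\lfloor TP/2\pi\rfloor+2m-2$ and $Z(z)=W_m(z)\sum_{|l|\le D}e^{ilz}$. Since $W_m\ge0$, we have $Z\le(2D+1)W_m$. Comparing Fourier coefficients gives
$$Pf_P(x+P/2)-\mathbf E\,Z(2\pi X/P-\theta)=\sum_\nu w_\nu\sum_{l:\,|l-\nu|>D}a_l\cos l\theta .$$
Each inner sum consists of two tails on which $2\pi|l|/P>T$. By (5), it is at most $2\sqrt2\,\phi(T)$. Finally, $2D+1\le TP/\pi+4m$. ∎

From now on, $L=L_a=\lambda2^a$, where $a\ge0$ is an integer and $1/\lambda$ is uniform on $[1/2,1]$. The cutoff $T$ belongs to $\{1,2,4,\dots\}$. Define
$$n=2^aT,\qquad J=2\log_2n,\qquad m_j=\lceil2^{-j/8}n\rceil,$$
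$$R_{a,T}(x)=3T\sum_{0\le j<J}Q_{P_j,m_j}(x)+\frac4{n^2L}.$$
Computing $R_{a,T}(x)$ takes time $O(n)$. Note that $4m_j/P_j\le2T$. In (4), apply the second part of Inequality 1 for $j<J$ and the first part for $j\ge J$. This gives the squeeze
$$f(x)\ge f_L(x)-R_{a,T}(x)-2\phi(T)/|x|,\qquad 0<|x|\le L/2. \tag{7}$$

The random factor $\lambda$ makes $R_{a,T}$ small on average.

**LEMMA 1.** *Let $q_a=\sum_{j\ge0}2^{j/8}p(2^{a+j-2})$. For fixed $a$, $T$ and $x$, with expectations taken over $\lambda$,*
$$\mathbf E\big[R_{a,T}(x)\,1_{\{|x|\le L/4\}}\big]\le C2^{-a}(q_a+n^{-2}),\qquad \mathbf E\,R_{a,T}(x)\le C2^{-a}n^{1/4}.$$

*Proof.* Fix a value $z$ of $X$, and put $\theta=2\pi(z-x)/P_j-\pi$. When $|z-x|\le P_j/4$, we have $W_m(\theta)\le4/m^4$. This holds for every $\lambda$ if $|z-x|\le2^{a+j-1}$. Otherwise $\theta$ is uniform on an interval of length $\ell\ge\pi/4$, and $\mathbf EW_m(\theta)\le(1+2\pi/\ell)w_0$. In both cases, $\mathbf EW_m(\theta)\le9/m$. The second claim follows, because $T/m_j\le2^{-a}2^{j/8}$ and $2^{J/8}=n^{1/4}$.

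If $|z|\le2^{a+j-2}$ and $|x|\le L/4$, then $|z-x|\le P_j/4$. Therefore
$$\mathbf E\big[Q_{P_j,m_j}(x)1_{\{|x|\le L/4\}}\big]\le\frac{9\,p(2^{a+j-2})}{m_j}+\frac4{m_j^4}.$$
Sum over $j$, and use $\sum_{j<J}m_j^{-4}\le C2^{J/2}n^{-4}=Cn^{-3}$. ∎

The algorithm generates $X\bmod L$, then $X\bmod2L$, and so on. It stops when (7) shows that no further change will occur.

**Algorithm**

1. Generate $\lambda$, and set $a\leftarrow0$. Throughout, $L=\lambda2^a$. Generate $(x,y)$ uniform on $[-L/2,L/2)\times(0,2)$. Find the first $T=1,2,4,\dots$ with $|y-S_{L,T}(x)|>\phi(T)/|x|$. If $y>S_{L,T}(x)$, repeat with a new pair $(x,y)$ and the same $\lambda$.
2. Set $\Lambda\leftarrow L$ and $T\leftarrow1$. Generate $V$ uniform $(0,1)$.
3. Set $\varepsilon\leftarrow\phi(T)/|x|$ and $\hat y\leftarrow VS_{\Lambda,T}(x)$. If $S_{L,T}(x)-\hat y>R_{a,T}(x)+4\varepsilon$, exit with $x$.
4. Set $\Delta\leftarrow S_{2L,T}(x)-\hat y$. If $|\Delta|\le14\varepsilon$, set $T\leftarrow2T$ and go to 3.
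5. If $\Delta>0$, set $a\leftarrow a+1$ and go to 3. Otherwise set $x\leftarrow x-L\,\mathrm{sign}(x)$, then $a\leftarrow a+1$, and go to 2.

**THEOREM 1.** *For every $\phi\in\mathcal U$, the algorithm halts with probability one, and its output has characteristic function $\phi$. Its expected time, evaluations of $\phi$ included, is at most $CK$.*

*Proof.* By (6), step 1 is the rejection method for $f_L$. In the later steps, write
$$y=Vf_\Lambda(x),\qquad d=f_L(x)-y,\qquad d'=f_{2L}(x)-y,\qquad R=R_{a,T}(x).$$
Since $|x|\le\Lambda/2$, inequalities (6) and (7) give the following facts.

- (a) An exit in step 3 implies $y<f(x)$. No exit implies $d\le R+6\varepsilon$.
- (b) A doubling of $T$ in step 4 implies $|d'|\le16\varepsilon$.
- (c) In step 5, $|d'|>12\varepsilon$, and $d'$ has the sign of $\Delta$.

*Exactness.* Condition on $\lambda$. Define a chain $(x_a,y_a)$ that starts from the pair produced by steps 1 and 2 and never stops. If $y_a<f_{L_{a+1}}(x_a)$, the pair is unchanged. Otherwise, $x_{a+1}=x_a-L_a\,\mathrm{sign}(x_a)$, and $y_{a+1}$ is uniform on $(0,f_{L_{a+1}}(x_{a+1}))$. By (c), the algorithm follows this chain until it exits.

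By (3) and induction, $(x_a,y_a)$ is uniform on the region under the graph of $f_{L_a}$ over $[-L_a/2,L_a/2)$. Since $x_a=x_{a+1}\bmod L_a$, the whole sequence $(x_a)$ is distributed as $(X\bmod L_a)$. It is therefore eventually constant, and its limit $x_\infty$ has density $f$. At an exit we have $y_a<f(x_a)\le f_{L_b}(x_a)$ for all $b$. The chain never moves again, so the output is $x_\infty$.

*Halting.* Almost surely, $x\ne0$ and $d'\ne0$ at every level $a$. By (b), each level is left after finitely many passes. After its last change, the pair $(x,y)$ satisfies $y\le f(x)$, and equality has probability zero. From then on,
$$d\ge d'\ge\delta=f(x)-y>0 .$$
Suppose that the algorithm never exits. By (b), $T$ is eventually constant. By (a) and (c), we then have $R_{a,T}(x_\infty)\ge\delta/2$ for all large $a$. But Lemma 1 gives $\sum_a\mathbf ER_{a,T}(x)<\infty$ for each $x$ and $T$. Hence $R_{a,T}(x)\to0$ for all $T$ and almost all $(\lambda,x)$. As $(\lambda,x_\infty)$ has a density, the algorithm halts almost surely.

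*Time.* Let $F(a,T)$ be the event that step 3 is executed with parameters $(a,T)$ and does not exit. No pair $(a,T)$ occurs twice, a pass through steps 3–5 costs $O(n)$, and $n$ at most doubles from one pass to the next. So the expected time of steps 2–5 is at most
$$C+C\sum_{a,T}2^aT\,\mathbf P(F(a,T)). \tag{8}$$

Put $s_1=\infty$ and $s_T=\phi(T/2)$ for $T>1$. We claim that on $F(a,T)$,
$$\min(d,|d'|)\le16s_T/|x|, \tag{9}$$
$$d\le2R\qquad\text{if }a\ge1\text{ and }|x|<L/4. \tag{10}$$

For (9), let $T>1$. The cutoff was doubled from $T/2$ to $T$ at some level $b\le a$, with the present pair $(x,y)$. If $b=a$, apply (b). If $b<a$, apply (b) at level $b$ and note that $d\le f_{L_{b+1}}(x)-y$.

For (10), a change of $x$ on entering level $a$ would have given $|x|\ge L/4$. So the pair did not change, and the present $d$ is the $d'$ of level $a-1$. Since $T$ has not decreased, (c) gives $d>12\varepsilon$. Now (a) gives $d\le R+d/2$.

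Define
$$\Psi(s,q)=\int_0^1\min(s/v,\,q)\,dv .$$
Then $\min(s,q)\le\Psi(s,q)\le q$. As a function of $q$, $\Psi$ is nondecreasing, concave and subadditive. We show that
$$\mathbf P(F(a,T))\le C\Psi(s_T,q_a)+Cn^{-2}. \tag{11}$$
Given $\lambda$ and $x$, condition (9) confines $y$ to a set of length at most $48s_T/|x|$. There are three cases.

If $a=0$, then $|x|\le1$ and $y\le2$. The probability is at most $C\Psi(s_T,1)$, and $q_0\ge1/2$ by (2).

If $a\ge1$, the part of the event with $|x|\ge L/4$ has probability at most $Cs_T$ by (9). Its probability is also at most $p(L/4)\le q_a$, because $|X\bmod L|\le|X|$.

For the part with $a\ge1$ and $|x|<L/4$, we use (9), (10), Jensen's inequality and Lemma 1. Its probability is at most
$$C\int_{|x|\le2^{a-1}}\min\Big(\frac{s_T}{|x|},\,\frac{q_a+n^{-2}}{2^a}\Big)dx\le C\Psi(s_T,q_a+n^{-2}).$$
This proves (11).

The terms $n^{-2}$ contribute a constant to (8). For the other terms,
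$$\sum_{a\ge0}2^a\Psi(s,q_a)\le\sum_{j\ge0}2^{j/8}\sum_{a\ge0}2^a\Psi\big(s,p(2^{a+j-2})\big)\le C\sum_{b\ge0}2^b\Psi\big(s,p(2^{b-2})\big).$$
When $q\le1$, $\Psi(s,q)$ is the area of $\{(u,v)\in(0,1)^2:u<q,\ uv<s\}$. Summing geometric series, we have
$$\sum_b2^b1_{\{u<p(2^{b-2})\}}\le8\xi(u),\qquad\sum_TT\,1_{\{uv<s_T\}}\le1+4\tau(uv).$$
Therefore
$$\sum_{b,T}2^bT\,\Psi\big(s_T,p(2^{b-2})\big)\le8\,\mathbf E|X|+32K, \tag{12}$$
and (8) is at most $CK$ by (2).

Finally, step 1 needs $2\lambda\le4$ trials on average. A trial reaches $T>1$ only if $|y-f_L(x)|\le2s_T/|x|$. Its expected cost is thus at most $C\sum_TT\Psi(s_T,1)$. By (2), this is at most a constant times the terms with $b=0$ in (12). Wald's identity completes the proof. ∎

*Remark 1.* If $\phi$ vanishes off $[-b,b]$, then $K\le b\,\mathbf E|X|$, so a first moment suffices. If $\mathbf E|X|^s<\infty$ and $\phi(t)=O(t^{-b})$, with $s,b>0$ and $1/s+1/b<1$, then again $K<\infty$. None of these parameters has to be known.

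*Remark 2.* The constants were chosen to keep the proof short. We make no claim about speed in practice.

## 3. LOWER BOUNDS AND EXAMPLES

Fix an integer $r\ge0$. A *probe* at $t\ge0$ returns $\phi(t)$, all derivatives of $\phi$ that exist at $t$, and the numbers
$$\int_0^ts^j\phi(s)\,ds,\qquad 0\le j\le r .$$
Each of the two squeeze functions in [1, Section 3] costs one probe with $r=2$.

A *generator* is a randomized procedure that receives $c$, probes adaptively, and returns a variate with characteristic function $\phi$, for every $\phi\in\mathcal U$. Computation between probes is free. Let $N$ be the number of probes. A generator may also resort to other information, such as an inversion integral, and on such runs we put $N=\infty$. The algorithm of Section 2 is a generator with $\mathbf EN\le CK$.

Let $B\ge1$. We call $\phi\in\mathcal U$ *$B$-regular* if, on $(0,\infty)$, $f$ is positive and twice continuously differentiable, $\phi$ is continuously differentiable, and
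$$-Bf(x)\le xf'(x)\le0,\qquad x^2f''(x)\ge-Bf(x), \tag{13}$$
$$|\phi'(t)|\le B|\phi'(s)|\qquad\text{for }0<s\le t\le2s. \tag{14}$$
In Lemmas 2 and 3 and Theorem 2, $\phi$ is $B$-regular, and all constants depend only on $B$ and $r$.

A generator cannot return $x_0$ before its probes have excluded the possibility that the density vanishes there. We will construct such a zero by changing $\phi$ only between the probes.

**LEMMA 2.** *There are an integer $M\ge1$ and a constant $C_0$ with the following property. For each $x_0>0$ there is a real even Schwartz function $H$, whose Fourier transform vanishes off $[-M,M]$, such that $H(1)=1$, $H(y)=O(|y|^{r+1})$ at $0$, $\int(1+y^2)|H(y)|\,dy\le C_0$, and*
$$f(x_0)\,|H(x/x_0)|\le f(x)\qquad\text{for all }x .$$

*Proof.* Put $g(y)=f(x_0y)/f(x_0)$ and $b=g'(1)\in[-B,0]$. By (13), $g(y)$ lies between $1$ and $y^{-B}$ for $y>0$. Thus $g(y)\ge(1+y)^{-B}$, and the bound on $f''$ gives
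$$g(y)\ge1+b(y-1)-C(y-1)^2,\qquad|y-1|\le1/2 .$$
The polynomial
$$\rho(y)=y^{r+1}\Big(\frac{1+y}2\Big)^2\big(1+(b-r-2)(y-1)\big)$$
has bounded coefficients, and $\rho(1)=1$, $\rho'(1)=b$.

Let $G$ be the square of the characteristic function of a fixed even $C^\infty$ density supported in $[-1/2,1/2]$. It is a Schwartz function, and $0\le G(z)\le1-\kappa\min(1,z^2)$ for some $\kappa>0$. Set
$$H(y)=\rho(y)G(M(y-1))+\rho(-y)G(M(y+1)).$$
Once $M$ is fixed, all the assertions are immediate except the last. It remains to choose $M$ so that $|H(y)|\le g(y)$ for $y\ge0$.

For $y\ge0$, the second term of $H$ is at most $CM^{-1}(y-1)^2(1+y)^{-B-2}$ in absolute value. Take $\delta\le1/2$ so small that $\rho\ge1/2$ on $[1-\delta,1+\delta]$. On this interval,
$$|H(y)|\le g(y)+C_1(y-1)^2-\tfrac\kappa2\min\big(1,M^2(y-1)^2\big),$$
where $C_1$ depends on neither $\delta$ nor $M$. Decrease $\delta$ until $C_1\delta^2\le\kappa/2$. The right side is then at most $g(y)$ whenever $\kappa M^2\ge2C_1$.

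For the remaining $y\ge0$ we have $|y-1|\ge\delta(1+y)/3$. The decay of $G$ gives $|H(y)|\le C_\delta M^{-1}(1+y)^{-B}$, which is at most $g(y)$ when $M\ge C_\delta$. ∎

**LEMMA 3.** *There is a constant $\gamma\in(0,1)$ with the following property. Let $x_0>0$ and an integer $n\ge0$ satisfy*
$$n+1<\gamma\,x_0\,\tau\big(x_0f(x_0)/\gamma\big). \tag{15}$$
*Let $E\subset[0,\infty)$ be a union of at most $n$ closed intervals, each of length at most $2/x_0$. Then some $\tilde\phi\in\mathcal U$ has the same $c$ as $\phi$, gives the same answer to every probe in $E$, and has a density that vanishes at $x_0$.*

*Proof.* Let $\psi(x)=f(x_0)H(x/x_0)$ and $\hat\psi(t)=\int e^{itx}\psi(x)\,dx$. The function $\hat\psi$ is real, even and smooth, and it vanishes for $|t|>M/x_0$. Also,
$$|\hat\psi'|\le C_0x_0^2f(x_0),\qquad\int t^j\hat\psi(t)\,dt=0\quad(0\le j\le r). \tag{16}$$

Put $h=2\pi M/x_0$, and consider the cells $I_l=[(l-\frac12)h,(l+\frac12)h]$, $l\ge1$. Call a cell *free* if it does not meet $E$. At most $2n$ cells are not free. Let $\mu_l=\min_{I_l}|\phi'|$ and $T=8(n+1)h$.

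For $S=T,2T,4T,\dots$, the interval $[S/2,S]$ contains at least $S/(2h)-2-2n\ge S/(4h)$ free cells. By (14), each of them satisfies
$$\mu_l\ge B^{-2}\max_{[S,2S]}|\phi'|\ge\frac{\phi(S)-\phi(2S)}{B^2S}.$$
Summing over $S$ gives
$$\sum_{l\ \mathrm{free}}\mu_l\ge\frac{\phi(T)}{4B^2h}.$$

If $\gamma\le1/(16\pi M)$, then (15) gives $T<\tau(x_0f(x_0)/\gamma)$, and so $\phi(T)>x_0f(x_0)/\gamma$. If also $\gamma\le1/(8\pi MB^2C_0)$, the last sum exceeds $C_0x_0^2f(x_0)$. Hence there is a finite set $\Gamma$ of indices of free cells with
$$\mu=\sum_{l\in\Gamma}\mu_l\ge C_0x_0^2f(x_0).$$

Define
$$\tilde f(x)=f(x)-\psi(x)\sum_{l\in\Gamma}\frac{\mu_l}\mu\cos(lhx).$$
By Lemma 2, $\tilde f\ge0$. Since $hx_0=2\pi M$, we have $\tilde f(x_0)=0$. The Fourier transform of $\tilde f$ is even, and for $t\ge0$ it equals
$$\tilde\phi(t)=\phi(t)-\frac12\sum_{l\in\Gamma}\frac{\mu_l}\mu\,\hat\psi(t-lh). \tag{17}$$
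The $l$th correction is supported inside $I_l$. By (16), its derivative is at most $\mu_l/2$ in absolute value. Thus $\tilde\phi$ is nonincreasing on $[0,\infty)$ and $\tilde\phi(0)=1$, so $\tilde\phi\in\mathcal U$.

The corrections vanish in a neighborhood of $E$, and each is orthogonal to all polynomials of degree at most $r$. They therefore change neither $c$ nor the answers to probes in $E$. ∎

**THEOREM 2.** *Let $\phi$ be $B$-regular. For every generator, the output $X$ and the number of probes $N$ satisfy*
$$N+1\ge\gamma\,|X|\,\tau\big(|X|f(X)/\gamma\big)\qquad\text{almost surely}. \tag{18}$$
*Consequently, $\mathbf EN+1\ge\gamma'K$. The constants $\gamma,\gamma'>0$ depend only on $B$ and $r$. In particular, some generator has $\mathbf EN<\infty$ on $\phi$ if and only if $K<\infty$.*

*Proof.* Fix integers $j$ and $n\ge0$, and a union $E$ of at most $n$ intervals of the form $[l2^{-j},(l+1)2^{-j}]$, $l\ge0$. Let $F$ be the event that the run on $\phi$ has $N=n$ and makes all its probes in $E$. Consider the absolutely continuous measure $\omega(\cdot)=\mathbf P(|X|\in\cdot\,,\,F)$.

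Let $x_0\in[2^j,2^{j+1})$ satisfy (15), and take $\tilde\phi$ from Lemma 3. Run the generator on $\phi$ and on $\tilde\phi$ with the same random numbers. On $F$, the two runs coincide. Exactness for $\tilde\phi$ then gives $\omega(dx)\le2\tilde f(x)\,dx$. As $\tilde f$ is continuous and vanishes at $x_0$,
$$\omega([x_0-\delta,x_0+\delta])=o(\delta)\qquad(\delta\downarrow0).$$
By the Lebesgue differentiation theorem, the set of all such $x_0$ has $\omega$-measure zero. There are countably many triples $(j,n,E)$, and for each $j$ the events $F$ cover $\{N<\infty\}$. This proves (18).

By (13), $p(x)\ge2xf(2x)\ge2^{1-B}xf(x)$. The variable $U=p(|X|)$ is uniform $(0,1)$, and $|X|=\xi(U)$. With $b=2^B/\gamma$, inequality (18) and the monotonicity of $\xi$ and $\tau$ give
$$\mathbf EN+1\ge\gamma\int_0^1\xi(u)\tau(bu)\,du\ge\frac\gamma b\int_0^1\xi(w)\tau(w)\,dw .$$
On the other hand, $K=\int_0^1\tau(w)\int_w^1\xi(u)u^{-1}\,du\,dw$, and
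$$\int_w^1\frac{\xi(u)}u\,du=\int_0^{\xi(w)}\frac{2xf(x)}{p(x)}\,dx\le2^B\xi(w).$$
Together with $\tau(uv)\ge\tau(u)$, this shows that
$$\int_0^1\xi\tau\le K\le2^B\int_0^1\xi\tau. \tag{19}$$
The bound on $\mathbf EN$ follows. The last assertion follows from this bound and Theorem 1. ∎

*Remark 3.* Lemma 3 applies directly to squeezes. A lower squeeze $h_1\le f$ that is valid on $\mathcal U$, and uses at most $n$ probes for each argument, must satisfy $h_1(x_0)\le0$ wherever (15) holds.

*Remark 4.* Suppose that $\phi$ also has a finite constant $k$ in the sense of [1]. We have $\int|\hat\psi''|\le2MC_0x_0^2f(x_0)$, so (17) increases $k$ by $O(x_0^2f(x_0))$. Let the generator be given a number $k'>k$, and require exactness only for inputs whose constant is at most $k'$. If $x^2f(x)\to0$, then (18) still holds on $\{|X|>x_1\}$ for some $x_1$. Since $\tau$ is integrable, $K=\infty$ still forces $\mathbf EN=\infty$. This argument does not cover generators that are given the exact value of $k$.

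*Remark 5.* Condition (13) excludes tails that decrease faster than every power. For those, we do not claim that $K$ is the optimal order.

Regularity is easy to check for normal scale mixtures.

**LEMMA 4.** *Let $\phi(t)=\mathbf E\exp(-\sigma^2t^2/2)$ be integrable, and let its density be doubling: $f(x)\le Df(2x)$ for all $x>0$. Then $\phi$ is $B$-regular with $B=\max(2,3\log D)$.*

*Proof.* The function $|\phi'(t)|/t$ is nonincreasing, which gives (14). Next, $f(x)=g(x^2)$, where $g$ is a Laplace transform, and hence is decreasing and log-convex. Thus, with $s=x^2$,
$$0\le-\frac{xf'(x)}{f(x)}=-2s(\log g)'(s)\le2s\,\frac{\log g(s/4)-\log g(s)}{3s/4}\le\frac83\log D .$$
Finally, $x^2f''(x)=xf'(x)+4x^4g''(x^2)\ge xf'(x)$. ∎

Below, $\asymp$ means that the ratio of the two sides lies between positive constants.

### Example 1

*Symmetric stable laws.* Let $\phi(t)=\exp(-|t|^\alpha)$, $0<\alpha<2$. This is a normal scale mixture, and it has the classical expansion [12]
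$$f(x)=\frac{\Gamma(1+\alpha)\sin(\pi\alpha/2)}{\pi x^{1+\alpha}}+O(x^{-1-2\alpha}),\qquad x>0 .$$
The remainder is uniform in $\alpha$. To see this, rotate the path in $\pi^{-1}\mathrm{Re}\int_0^\infty e^{itx-t^\alpha}dt$ through $\pi/4$, and use $|e^{-z}-1+z|\le|z|^2/2$ for $\mathrm{Re}\,z\ge0$.

As $f$ decreases on $[0,\infty)$, we obtain $f(x)\asymp(1+|x|)^{-1-\alpha}$, uniformly for $\alpha$ in compact subsets of $(0,2)$. Lemma 4 applies with the same uniformity. We have $\xi(u)\asymp u^{-1/\alpha}$ for $u\le1/2$, and $\tau(u)=\log^{1/\alpha}(1/u)$. By (19),
$$K\asymp\int_0^1u^{-1/\alpha}\log^{1/\alpha}(1/u)\,du .$$
This integral diverges for $\alpha\le1$. For $\alpha>1$, it equals $\Gamma(1+1/\alpha)(1-1/\alpha)^{-1-1/\alpha}$.

Hence the least expected number of probes is infinite for $\alpha\le1$, and is of exact order $(\alpha-1)^{-2}$ as $\alpha\downarrow1$. The rejection constant $A$ of [1] stays bounded in this limit.

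For the Cauchy law, (18) gives $\mathbf P(N>n)\ge\gamma''(\log n)/n$ for some $\gamma''>0$ and all large $n$. A squeeze algorithm that is valid on $\mathcal U$ and limited to $n$ probes per variate must compute an inversion integral with at least this probability. The Cauchy characteristic function is convex, so the methods of [2, 3] apply to it. They escape the bound because they need not be exact on all of $\mathcal U$.

### Example 2

*Generalized Linnik laws.* Let $\phi(t)=(1+|t|^\alpha)^{-\beta}$, with $0<\alpha\le2$ and $\alpha\beta>1$. Here $\tau(u)\asymp u^{-1/(\alpha\beta)}$ near $0$.

For $\alpha=2$, the tails of $X$ are exponential, so $K<\infty$ for every $\beta>1/2$. This includes $(1+t^2)^{-1}$, the function used in [1] to illustrate the squeeze.

For $\alpha<2$, $X$ is a stable variate multiplied by $Y^{1/\alpha}$, where $Y$ is an independent gamma $(\beta)$ variate. The doubling property passes to scale mixtures, and $\xi(u)\asymp u^{-1/\alpha}$ near $0$. Thus finite expected cost is possible if and only if
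$$\alpha>1+1/\beta .$$

### Example 3

*Smooth characteristic functions.* Mix, with equal weights, the Student law with $\nu>3$ degrees of freedom and the law with characteristic function $(1+t^2)^{-\beta}$, $\beta>1/2$. Then $\phi$, $\phi'$ and $\phi''$ are absolutely continuous and integrable, so Inequality 1 of [1] applies and $A<\infty$.

This is a normal scale mixture with $f(x)\asymp(1+|x|)^{-1-\nu}$, and so it is regular. Near $0$, we have $\xi(u)\asymp u^{-1/\nu}$ and $\tau(u)\asymp u^{-1/(2\beta)}$. The inversion integral can therefore be removed at finite expected cost if and only if
$$\frac1\nu+\frac1{2\beta}<1 .$$
For every $\nu$, this fails when $\beta$ is close enough to $1/2$. No fixed number of moments guarantees finite expected cost, and by Remark 4, neither does a strict upper bound on $k$.
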